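# THE PRICE OF A LOOSE CHANGE BOUND FOR CHANGE LOCALIZATION IN GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm that localizes a change in a Gaussian graphical model is usually given the old model and a bound Δ on the size of the change. The actual change may be far smaller than Δ. We ask how soon an algorithm can stop after a slight change if it must remain reliable for every change of size at most Δ. Here a slight change has row-wise ℓ₁ norm at most one and alters the precision matrix by at most a factor of two in the Loewner order. For p vertices, variances at most one, minimum edge strength κ ≤ 1/20 and Δ ≥ 1, we show that the optimal latency, in the worst case over old models, is

$$\frac1{\kappa^2}+\min\Big\{\frac{\Delta^2}{\kappa^2},\ \frac{\sqrt p+\Delta p^{1/4}}{\kappa},\ p\Big\}$$

up to one logarithmic factor. The lower bound holds even when the change deletes a single edge. The matching algorithm is not known to run in polynomial time, and we prove a low-degree lower bound suggesting that this is inherent.

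***Index Terms***— change localization, Gaussian graphical models, sequential learning, adaptation, lower bounds

## 1. INTRODUCTION

Gaussian graphical models describe the conditional dependencies in a networked system. When such a system changes abruptly, an operator needs the new graph quickly. Zahin, Li and Dasarathy [1] formalized this task as *change localization*. Their algorithm, FOLk-DGM, receives a bound Δ on the row-wise ℓ₁ norm of the change in the precision matrix. Its stated latency is Õ(Δ⁴/κ⁴) when variances and precision entries are bounded. They interpret this as saying that small changes are localized faster [1, Remark 5.2].

However, Δ is fixed before the change occurs, and it must cover the largest change that could occur. In this paper, we ask whether an algorithm can recognize that the change was slight and stop early. Our contributions are as follows.

1. **A Lower Bound with Four Phases.** We give an old model and a deletion of one edge on which every reliable algorithm needs the latency in Table 1 before it can stop. If no bound Δ is available, knowing the old model saves only a constant factor on this instance.

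2. **A Matching Algorithm.** For every old model and every slight change (Definition 3.2), our algorithm attains this latency up to one logarithmic factor. Its reliability under other changes needs no sparsity or eigenvalue assumption.

3. **Evidence of a Computational Barrier.** On the same instance, polynomials of logarithmic degree need min{Δ²/κ², p} samples, up to logarithms, once Δ and κp exceed a constant. A polynomial-time procedure of fixed length already achieves this.

| Assumed bound Δ | Optimal latency on slight changes |
|---|---|
| $1\le\Delta\le\sqrt\kappa\,p^{1/4}$ | $\Delta^2/\kappa^2$ |
| $\sqrt\kappa\,p^{1/4}\le\Delta\le p^{1/4}$ | $\sqrt p/\kappa$ |
| $p^{1/4}\le\Delta\le\kappa p^{3/4}$ | $\Delta p^{1/4}/\kappa$ |
| $\kappa p^{3/4}\le\Delta\le\infty$ | $p$ |

**Table 1:** The four phases for $p^{-1/2}\le\kappa\le1/20$ and fixed error probability, up to a factor O(log p).

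## 2. RELATED WORK

FOLk-DGM builds on the multiplicative weights methods of [2, 3], and [1] gives no lower bound. Lower bounds for two-sample change detection appear in [4]. Equally weighted cliques, which we also use, are standard hard instances [4, 5].

The closest results concern inference on a single coefficient. Ren et al. [6] found the minimax rate for an entry of a sparse precision matrix. Cai and Guo [7] showed that confidence intervals in sparse regression cannot adapt to the sparsity; see also [8]. These lower bounds concern well-conditioned models with sparsity below √p. The case R = 1 of our construction is a version of theirs, and gives the first two rows of Table 1. At the other extreme, Kong and Valiant [9] showed that detecting a regression signal takes Ω(p) samples when nothing is assumed about the covariance. This parallels our last row. To our knowledge, the rate Δp^{1/4}/κ between these extremes is new, as are the upper bounds in both middle rows.

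Sparse directions of very low variance were used by Kelner et al. [10] and Buhai et al. [11] to prove low-degree bounds, including for graphical models in [10]. Section 6 adapts their idea to our instance. Xie and Huang [12] give related computational barriers for testing linear functionals.

Our algorithm combines several known tools. These are a linear program of CLIME type [13], a debiasing formula [14, 15], a quadratic detection statistic [16, 9], and the restricted eigenvalue inequality [17]. Validating an estimate on held-out data is a standard route to adaptive confidence sets [18], and [10] also checks a form of restricted eigenvalue condition on the sample.

## 3. NOTATION AND PRELIMINARIES

For M ⪰ 0, write $\|x\|_M^2=x^\top Mx$. Let $\|M\|_{1,\infty}$ be the largest ℓ₁ norm of a row of M. The letters c and C denote positive absolute constants that may vary between occurrences.

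Let 𝓜 be the set of positive definite p × p matrices K such that Σ = K⁻¹ has diagonal entries at most 1, and

$$K_{ij}\ne0\ \Longrightarrow\ |K_{ij}|\ge\kappa\sqrt{K_{ii}K_{jj}}.$$

The graph G(K) is the off-diagonal support of K. Note that $K_{ii}\ge1/\Sigma_{ii}\ge1$. The variance bound is a normalization: for a general bound $\sigma_{\max}$, replace Δ by $\sigma_{\max}\Delta$. Throughout, p ≥ 256, 0 < κ ≤ 1/20, 0 < δ ≤ 1/10, and L = log(p/δ).

We consider one change. The algorithm knows κ, the change time and the old precision matrix A ∈ 𝓜. It then observes independent samples from 𝒩(0, K⁻¹).

**Assumption 3.1.** For a known Δ ∈ [1, ∞], we have K ∈ 𝓜 and $\|K-A\|_{1,\infty}\le\Delta$. We call such a K *admissible*.

**Definition 3.2.** A matrix K ∈ 𝓜 is a *slight change* of A if $\|K-A\|_{1,\infty}\le1$ and A/2 ⪯ K ⪯ 2A.

**Problem Setup.** An algorithm consists of a stopping time T, its *latency*, and a graph that it outputs at time T. It is *δ-sound* if, for every admissible K, it stops with a graph other than G(K) with probability at most δ. We seek a δ-sound algorithm with small latency on slight changes. As with FOLk-DGM, the algorithm must commit to an answer. Our lower bound does not apply to guesses that may be revised forever.

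We use three standard facts. Let $S=\frac1n\sum_tX_tX_t^\top$ for n independent samples from 𝒩(0, Σ).

**(F1)** For fixed x, y and τ ≤ 1, Bernstein's inequality gives $|x^\top(S-\Sigma)y|\le\tau\|x\|_\Sigma\|y\|_\Sigma$ with probability at least $1-2e^{-cn\tau^2}$.

**(F2)** [17, Theorem 1] If $\max_i\Sigma_{ii}\le1$, then with probability at least $1-Ce^{-cn}$,

$$\|x\|_\Sigma\le4\|x\|_S+36\sqrt{(\log p)/n}\,\|x\|_1\quad\text{for all }x.$$

**(F3)** [19, Theorem 3.2.11] If n ≥ p and I = {i, j}, then the inverse of the 2 × 2 block $((nS)^{-1})_{II}$ is Wishart with n − p + 2 degrees of freedom and scale $(K_{II})^{-1}$.

## 4. THE CERTIFIED LOCALIZATION ALGORITHM

**Key Idea.** We first estimate each column $k_i=Ke_i$ by a vector $g_i$, acting as if the change were slight. We then try to certify that the error $\epsilon_i=g_i-k_i$ has small risk $B_i=\|\epsilon_i\|_\Sigma^2$. With $h_i=\Sigma g_i-e_i=\Sigma\epsilon_i$, we have

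$$B_i=h_i^\top\epsilon_i\le\|h_i\|_A\,\|\epsilon_i\|_{A^{-1}}.\tag{1}$$

Ignore logarithms and diagonal scaling for the moment. A quadratic statistic certifies that the first factor is $O(p^{1/4}/\sqrt n)$. The second factor can be large, because a large change can create directions of tiny variance. But $\epsilon_i$ has ℓ₁ norm O(Δ), so we can search the sample for such directions. If there are none, the second factor is $O(\sqrt{B_i}+\Delta/\sqrt n)$. Then (1) gives $B_i=O((\sqrt p+\Delta p^{1/4})/n)$, and a risk of order κ suffices for graph recovery.

To *threshold* a matrix $\widehat K$ means to output the pairs with $|\widehat K_{ij}|\ge\frac\kappa2|\widehat K_{ii}\widehat K_{jj}|^{1/2}$. This returns G(K) whenever

$$|\widehat K_{ij}-K_{ij}|\le\tfrac{\kappa}{10}\sqrt{K_{ii}K_{jj}}\quad\text{for all }i,j.\tag{2}$$

---

**Algorithm 1** ESTIMATE(r, τ)

1. Form sample covariances $S_0,S_1$ from two batches of $n=\lceil C_0L/\tau^2\rceil$ samples, where $C_0$ is a large constant.
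2. For each i, let $g_i$ minimize $\|S_0g-e_i\|_\infty$ subject to $\|g-Ae_i\|_1\le r$.
3. Set $\widehat K_{ij}=e_i^\top g_j+e_j^\top g_i-g_i^\top S_1g_j$.

---

Fix a small constant $c_1$. The *fallback* is whichever of the following uses fewer samples:

- threshold the output of ESTIMATE(Δ, $c_1\kappa/\Delta$);
- threshold the inverse sample covariance of $p+\lceil C_0L/\kappa^2\rceil$ samples.

---

**Algorithm 2** CERTIFIED LOCALIZATION

1. Set $\tau^2=c_1\min\{\kappa^2,\ \kappa/(\sqrt p+\Delta p^{1/4})\}$ and $\omega=\tau^2\sqrt p$. If $\tau\sqrt p<1$, or if the fallback uses at most $4\lceil C_0L/\tau^2\rceil$ samples, run the fallback and stop.
2. Run ESTIMATE(1, τ). Form $S_2,S_3$ from two more batches of the same size.
3. Check the following conditions.
   - **(T1)** $\|x\|_{A^{-1}}\le6\|x\|_{S_1}+2\tau\|x\|_1$ for all x.
   - **(T2)** $\operatorname{tr}(AS_2AS_3)\le9p$.
   - **(T3)** $\|g_i\|_{S_1}^2\le4A_{ii}$ and $\widehat K_{ii}\ge A_{ii}/4$ for all i.
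   - **(T4)** $U_i:=(S_2g_i-e_i)^\top A(S_3g_i-e_i)\le700\,\omega A_{ii}$ for all i.
4. If all hold, threshold $\widehat K$ and stop. Otherwise run the fallback on fresh samples.

---

Condition (T1) is decidable by quantifier elimination over the reals. Every other step takes polynomial time.

## 5. THEORETICAL GUARANTEES

Define

$$\Psi=\min\Big\{\frac{\Delta^2}{\kappa^2},\ \frac{\sqrt p+\Delta p^{1/4}}{\kappa},\ p\Big\}.$$

**Theorem 5.1.** *There are A ∈ 𝓜 and a slight change $K^*$ of A, depending only on p and κ, with the following properties. The matrix $K^*$ is obtained from A by deleting one edge. For every Δ ∈ [1, ∞], every δ-sound algorithm satisfies*

$$\mathbb P_{K^*}\Big(T>c\Big(\Psi+\frac{\log p}{\kappa^2}\Big)\Big)\ge\frac7{10}.$$

*This holds even if soundness is required only for admissible matrices with entries bounded by 3.*

*Proof.* We conceal a second deletion inside a large change. We construct matrices with variances at most 2 and changes of size at most Δ/2. Multiplying all of them by 2 then gives the required normalization, without affecting graphs, edge strengths or statistical distances.

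**Step 1: Reduction to testing.** Put γ = 2κ ≤ 1/10 and

$$A=I+\gamma\mathbf 1\mathbf 1^\top,\qquad K^*=A-\gamma(e_1e_2^\top+e_2e_1^\top).$$

Since A ⪰ I and the difference has operator norm γ, this change is slight after scaling.

Let P be the law of n samples under $K^*$. Let Q be a mixture of n-sample laws of admissible matrices whose graphs differ from $G(K^*)$. Suppose that

$$\chi^2(Q\,\|\,P)\le1/25.\tag{3}$$

Then P and Q are within 1/10 in total variation. The event that the algorithm outputs $G(K^*)$ by time n has Q-probability at most δ. Hence $P(T\le n)\le2\delta+1/10\le3/10$. It therefore suffices to obtain (3) for some n of order max{Ψ, (log p)/κ²}.

Let V be the space of vectors that vanish on coordinates 1 and 2 and sum to zero. The matrix $K^*$ acts as the identity on V. Each of our alternatives changes the covariance on V from I to some I + Γ with 0 ≺ I + Γ ≺ 2I, and leaves the independent component on $V^\perp$ unchanged. A Gaussian integral shows that the n-sample likelihood ratios satisfy

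$$\mathbb E_P[\Lambda_\Gamma\Lambda_{\Gamma'}]=\det(I-\Gamma\Gamma')^{-n/2}.\tag{4}$$

For the logarithmic term, let $f_j=(e_{2j-1}-e_{2j})/\sqrt2$ for 2 ≤ j ≤ p/2. The matrix $K^*+2\gamma f_jf_j^\top$ lacks the edge {2j − 1, 2j} and is admissible after scaling. It has $\Gamma_j=-\frac{2\gamma}{1+2\gamma}f_jf_j^\top$, and $\Gamma_j\Gamma_l=0$ for j ≠ l. By (4), the uniform mixture of these alternatives satisfies

$$\chi^2\le e^{4n\gamma^2}/(\lfloor p/2\rfloor-1).$$

This gives (3) for n ≤ (log p)/(16γ²). If Δ or κp is bounded by a constant, then Ψ ≤ C/κ² and we are done. So assume that both exceed a large constant.

**Step 2: Concealing a deletion.** Choose an integer s and a real number R with

$$s\le p/4,\qquad1\le R\le\gamma s/16,\qquad36\gamma Rs\le\Delta^2.\tag{5}$$

Within {5, …, p}, form s disjoint groups, each consisting of $m=\lfloor(p-4)/(3s)\rfloor$ disjoint triples. Note that sm ≥ p/8. Independently in each group, choose a uniform triple, and then a uniform unit vector in the plane of zero-sum vectors supported on that triple. Let v be the sum of these s vectors divided by √s. Then

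$$v\in V,\qquad\|v\|_2=1,\qquad\|v\|_\infty\le s^{-1/2},\qquad\|v\|_1\le2\sqrt s.$$

With $f=f_2$, define

$$K_v=K^*+2\gamma ff^\top-\sqrt{2\gamma R}\,(fv^\top+vf^\top)+(R-1)vv^\top.$$

On the plane with orthonormal basis (f, v), the covariance is

$$\begin{pmatrix}1+2\gamma&-\sqrt{2\gamma R}\\-\sqrt{2\gamma R}&R\end{pmatrix}^{-1}=I+M,\qquad M=\begin{pmatrix}0&b\\b&-\beta\end{pmatrix},$$

where b² = 2γ/R and β = 1 − (1 + 2γ)/R. Thus the variance along f is unchanged. Increasing R weakens the covariance between f and v, at the cost of lowering the variance along v.

We check admissibility. The largest eigenvalue of M is at most b + 2γ < 1, so $0\prec K_v^{-1}\prec2I$. The entries (1,2) and (3,4) of $K_v$ vanish. Every other off-diagonal entry differs from γ by at most $\max\{\sqrt{\gamma R/s},R/s\}\le\gamma/4$. The diagonal entries are at most 3/2, so all edges have strength at least κ.

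In $K_v-A$, rows 1 and 2 have ℓ₁ norm γ. Rows 3 and 4 have norm at most $2\gamma+2\sqrt{\gamma Rs}$, and the remaining rows have norm at most γ/2 + 2R. Since $\sqrt{\gamma Rs}\ge4R\ge4$, all of these are at most $3\sqrt{\gamma Rs}\le\Delta/2$.

**Step 3: The second moment.** Let Q be the mixture over v. We claim that (3) holds in each of the following cases:

$$\text{(a) }R=1\text{ and }n\le c\min\{s,\sqrt p\}/\gamma;\qquad\text{(b) }n\le c\min\{s,R\sqrt p/\gamma\}.$$

Let v′ be an independent copy of v, and put $\rho=v^\top v'$ and D = diag(1, ρ). Sylvester's determinant identity gives

$$\det(I-\Gamma_v\Gamma_{v'})=\det(I+MD)\det(I-MD)=(1-\theta_1\rho)(1+\theta_2\rho),$$

where $\theta_1=1-1/R$ and $\theta_2=1-(1+4\gamma)/R$. By (4),

$$1+\chi^2=\mathbb EZ,\qquad Z=[(1-\theta_1\rho)(1+\theta_2\rho)]^{-n/2}.$$

The overlap ρ is the average of s independent symmetric variables $\xi_j$. Each equals the cosine of a uniform angle φ with probability 1/m, and is zero otherwise. Hence $\mathbb Ee^{t\xi_j}\le1+(\cosh t-1)/m$, which yields

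$$\mathbb Ee^{t\rho}\le e^{t^2/(2s)}\ \text{ for all }t,\qquad\mathbb Ee^{t\rho}\le e^{8t^2/p}\ \text{ for }|t|\le s.\tag{6}$$

The first bound implies $\mathbb P(\rho>1/2)\le e^{-s/8}$. Integrating it against a Gaussian t gives $\mathbb Ee^{\lambda\rho^2}\le(1-2\lambda/s)^{-1/2}$ for 0 ≤ λ < s/2.

Put $\theta=\max_i|\theta_i|\le1$. We have −log(1 − x) ≤ x + x² for |x| ≤ 1/2. So on the event θ|ρ| ≤ 1/2,

$$Z\le\exp(2n\gamma\rho/R+n\theta^2\rho^2).$$

In both cases 4nγ/R ≤ s, so Cauchy–Schwarz and (6) give

$$\mathbb E[Z;\ \theta|\rho|\le\tfrac12]\le\exp\Big(\frac{64n^2\gamma^2}{R^2p}\Big)\Big(1-\frac{4n\theta^2}{s}\Big)^{-1/4}\le1.02\tag{7}$$

for small c. In case (a) we used θ = 4γ. Since 4γ < 1/2, the event in (7) is then certain, which proves case (a).

In case (b), it remains to bound the contribution of |ρ| > 1/2. Always $Z\le(1-|\rho|)^{-n}$. The AM–GM inequality gives $1-\rho\ge\prod_j(1-\xi_j)^{1/s}$. The constant $J=\mathbb E(1-\cos\varphi)^{-1/4}$ is finite and at least 1, so $\mathbb E(1-\xi_j)^{-1/4}\le J$. For 8n ≤ s, Jensen's inequality now gives

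$$\mathbb E(1-\rho)^{-2n}\le\big(\mathbb E(1-\xi_1)^{-2n/s}\big)^s\le J^{8n}.$$

By symmetry and Cauchy–Schwarz,

$$\mathbb E[Z;\ |\rho|>\tfrac12]\le2J^{4n}e^{-s/16}\le2e^{-s/32}<0.02,$$

where we used n ≤ cs and s ≥ 16/γ ≥ 160. Together with (7), this proves case (b).

**Step 4: Choosing the parameters.** First take R = 1 and $s=\lfloor\min\{\Delta^2/(36\gamma),p/4\}\rfloor$. Then (5) holds, and case (a) allows

$$n\asymp\min\{\Delta^2/\kappa^2,\ \sqrt p/\kappa\}.\tag{8}$$

This is at least cΨ when $\Delta\le p^{1/4}$.

When $\Delta>p^{1/4}$, take

$$s=\big\lfloor\min\{\Delta p^{1/4}/(6\gamma),\ p/4\}\big\rfloor,\qquad R=\gamma s/\sqrt p.$$

Then s ≥ cΨ. If R ≥ 1, then (5) holds because p ≥ 256, and case (b) allows n ≍ s. If R < 1, then s < √p/γ, and (8) is already at least cs. ∎

**Theorem 5.2.** *For every A ∈ 𝓜 and Δ ∈ [1, ∞], Algorithm 2 is δ-sound. It always stops within $C\min\{\Delta^2L/\kappa^2,\ p+L/\kappa^2\}$ samples. If K is a slight change of A, then with probability at least 1 − δ it outputs G(K) with latency*

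$$T\le C(\Psi+\kappa^{-2})\log(p/\delta).$$

*Proof.* We apply (F1) to O(p²) pairs of vectors, each pair independent of the batch to which it is applied. We also apply (F2) to $S_0$ and $S_1$. For large $C_0$, all these bounds hold together with probability at least 1 − δ/2, and $36\sqrt{(\log p)/n}\le\tau$. We work on this event, and on the corresponding event for the fallback. Write $G_i=\|g_i\|_\Sigma$, and note that $\|k_i\|_\Sigma^2=K_{ii}$.

**Step 1: The estimator.** Expanding $g_i=k_i+\epsilon_i$ gives

$$\widehat K_{ij}-K_{ij}=-\epsilon_i^\top\Sigma\epsilon_j-g_i^\top(S_1-\Sigma)g_j.$$

Hence, for every admissible K,

$$|\widehat K_{ij}-K_{ij}|\le\sqrt{B_iB_j}+\tau G_iG_j.\tag{9}$$

Suppose in addition that $\|K-A\|_{1,\infty}\le r$ and rτ ≤ 1. Then $k_i$ is feasible in Algorithm 1, and (F1) gives $\|S_0k_i-e_i\|_\infty\le\tau\sqrt{K_{ii}}$. It follows that $\|\epsilon_i\|_1\le2r$ and $\|S_0\epsilon_i\|_\infty\le2\tau\sqrt{K_{ii}}$. Thus $\|\epsilon_i\|_{S_0}^2\le4r\tau\sqrt{K_{ii}}$. By (F2) and $K_{ii}\ge1$,

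$$B_i\le100\,r\tau K_{ii}.\tag{10}$$

For the first version of the fallback, $r\tau=c_1\kappa$. Then (9), (10) and $G_i\le\sqrt{K_{ii}}+\sqrt{B_i}$ imply (2).

For the second version, apply (F1) with accuracy κ/10 to each 2 × 2 Wishart matrix in (F3). Inverting a positive definite 2 × 2 matrix preserves the absolute value of its normalized off-diagonal entry, so thresholding is again correct. Thus the fallback errs with probability at most δ/2.

**Step 2: The test statistics.** Let K be any admissible matrix. Put $F^2=\operatorname{tr}(A\Sigma A\Sigma)$ and $H_i=\|h_i\|_A$. The columns $w_l$ of $A\Sigma^{1/2}$ satisfy $\sum_l\|w_l\|_\Sigma^2=F^2$. Apply (F1) to the quadratic form of $S_3$ on the columns of $AS_2^{1/2}$, and then to that of $S_2$ on the $w_l$. This gives

$$(1-\tau)^2F^2\le\operatorname{tr}(AS_2AS_3)\le(1+\tau)^2F^2.\tag{11}$$

Let $u_i=A(S_2g_i-e_i)$. Then

$$U_i-H_i^2=(Ah_i)^\top(S_2-\Sigma)g_i+u_i^\top(S_3-\Sigma)g_i.$$

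The operator norm of $A^{1/2}\Sigma A^{1/2}$ is at most F, so $\|Ah_i\|_\Sigma\le\sqrt FH_i$. Moreover,

$$\|u_i-Ah_i\|_\Sigma^2=\sum_l\big(w_l^\top(S_2-\Sigma)g_i\big)^2\le\tau^2F^2G_i^2.$$

Two more applications of (F1) give

$$|U_i-H_i^2|\le\tau G_i\big(2\sqrt FH_i+\tau FG_i\big)\le\tfrac12H_i^2+3\tau^2FG_i^2.\tag{12}$$

**Step 3: Soundness.** Suppose that all four tests pass. By (T2) and (11), F ≤ 6√p. By (T3) and (F1), $G_i^2\le8A_{ii}$. Then (T4) and (12) give $H_i^2\le C\omega A_{ii}$.

We have $\|\epsilon_i\|_1\le1+\Delta\le2\Delta$. Since $\epsilon_i$ is independent of $S_1$, (F1) gives $\|\epsilon_i\|_{S_1}^2\le\frac32B_i$. Substituting (T1) into (1), we obtain

$$B_i\le H_i\big(8\sqrt{B_i}+4\tau\Delta\big).$$

Using $A_{ii}\ge1$, we conclude that

$$B_i\le64H_i^2+8\tau\Delta H_i\le C\tau^2\big(\sqrt p+\Delta p^{1/4}\big)A_{ii}\le Cc_1\kappa A_{ii},$$

where C does not depend on $c_1$. For small $c_1$, (9) gives $|\widehat K_{ij}-K_{ij}|\le\frac\kappa{100}\sqrt{A_{ii}A_{jj}}$. By (T3), this forces $K_{ii}\ge A_{ii}/5$. So (2) holds, and the output is correct.

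**Step 4: Slight changes pass.** Let K be a slight change, and suppose that line 2 is reached. Since $A^{-1}\preceq2\Sigma$, (F2) implies (T1). Since $\Sigma\preceq2A^{-1}$, we have F² ≤ 4p, and (11) implies (T2).

Here τ√p ≥ 1, so τ ≤ ω. Thus (10) with r = 1 gives $B_i\le200\,\omega A_{ii}$. For small $c_1$, it follows that $G_i^2\le\frac94A_{ii}$. Now (F1), (9) and $K_{ii}\ge A_{ii}/2$ imply (T3). Finally, $H_i^2\le2h_i^\top Kh_i=2B_i$, so (12) gives

$$U_i\le(600+13.5)\,\omega A_{ii}.$$

This implies (T4).

**Step 5: Counting samples.** The certification stage and the fallback use, respectively,

$$N_1\asymp L\Big(\frac1{\kappa^2}+\frac{\sqrt p+\Delta p^{1/4}}\kappa\Big),\qquad N_2\asymp\min\Big\{\frac{\Delta^2L}{\kappa^2},\ p+\frac L{\kappa^2}\Big\}$$

samples. Certification is attempted only when $N_1<N_2$, so always $T\le2N_2$. If τ√p < 1, then p < τ⁻², and hence $N_2\le CN_1$. In every case, a slight change therefore gives $T\le C\min\{N_1,N_2\}\le C(\Psi+\kappa^{-2})L$. ∎

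**Remark 5.3.** For fixed δ and $\Delta\ge\max\{1,\kappa p^{3/4}\}$, the two theorems match up to constants. The optimal latency is then Θ(p + κ⁻² log p), which is attained by discarding the old model. In particular, no algorithm that must stop can replace the assumed bound in the guarantee of [1] by the actual size of the change.

**Remark 5.4.** Theorem 5.1 is a worst-case statement over old models, and its old graph is complete. Dense old models are the ones for which a bound on the change offers the most over a bound on the new edge weights. Particular old models may allow smaller latency.

## 6. A COMPUTATIONAL BARRIER

For fixed κ and Δ = √p, Algorithm 2 stops after Õ(p^{3/4}) samples on slight changes, while the fallback uses Θ(p). This saving relies on the search in (T1). The next result shows that low-degree polynomials cannot reproduce it.

**Proposition 6.1.** *Suppose that Δ and κp exceed a large constant. Let d ≥ 1 and $n\le c\,d^{-2}\min\{\Delta^2/\kappa^2,p\}$, and let P be the law of n samples under $K^*$. There is a mixture Q of n-sample laws of admissible matrices, all with graphs different from $G(K^*)$, such that every polynomial ϕ of degree at most d satisfies*

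$$|\mathbb E_Q\phi-\mathbb E_P\phi|\le\tfrac1{10}\sqrt{\operatorname{Var}_P\phi}.$$

*Proof.* Use the matrices $K_v$ with $s=\lfloor\min\{\Delta/(2\gamma),p/4\}\rfloor$ and R = γs/16. These satisfy (5). Put t = min{s, √p}, so that t² ≍ min{Δ²/κ², p} and b² = 32/s ≤ 32/t.

Whiten the samples under P, and let 0 < z < 1. The Ornstein–Uhlenbeck operator with correlation √z maps $\Lambda_\Gamma$ to $\Lambda_{z\Gamma}$. It multiplies the Hermite component of degree j by $z^{j/2}$, and the odd components of $\Lambda_\Gamma$ vanish. By (4), the inner product of the degree-2k components of $\Lambda_{\Gamma_v}$ and $\Lambda_{\Gamma_{v'}}$ is therefore the coefficient of $z^k$ in

$$\det(I-z\Gamma_v\Gamma_{v'})^{-n/2}=\big[(1-z\mu_+^2)(1-z\mu_-^2)\big]^{-n/2},$$

where $\mu_\pm$ are the eigenvalues of MD.

These eigenvalues solve μ² + βρμ − b²ρ = 0, so $|\mu_\pm|\le\bar\mu:=2|\rho|+b^2$. The coefficient is thus at most $\binom{n+k-1}{k}\bar\mu^{2k}\le(n\bar\mu^2)^k$ in absolute value. By (6), $\mathbb Ee^{\pm t\rho}\le e^8$, and so $\mathbb E\bar\mu^{2k}\le(Ck/t)^{2k}$.

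Hence the projection of dQ/dP − 1 onto polynomials of degree at most d has squared norm at most

$$\sum_{1\le k\le d/2}(Cnd^2/t^2)^k\le1/100.$$

Cauchy–Schwarz completes the proof. ∎

**Remark 6.2.** Bounds of this kind are commonly taken as evidence against polynomial-time algorithms [20]. They do not prove computational hardness.

## 7. CONCLUSION

We determined, up to one logarithmic factor and in the worst case over old models, how soon a reliable algorithm can stop after a slight change in a known Gaussian graphical model. As the assumed bound grows, this latency is first quadratic in the bound, then flat, then linear, and finally equal to the cost of learning from scratch. It remains open to close the logarithmic gap, to remove the spectral condition from Definition 3.2 in the two middle phases, and to treat actual changes of intermediate size.
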